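\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pro}{\mathcal{P}}
\newcommand{\epro}{\widetilde{\mathcal{P}}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tE}{\widetilde E}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lval}{\underline{\mathrm{val}}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\edge}[1]{\xrightarrow{#1}}

\title{Maxmin Reachability in Half-Blind Stochastic Games\\ without Forced Leaks Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a half-blind stochastic game the maximizer commits to a finite word of actions, and the minimizer responds with perfect information. The maxmin reachability problem asks whether such words can guarantee a final state with probability arbitrarily close to $1$. Kelmendi and Gimbert proved it decidable for leaktight games, by constructing a monoid that can have doubly exponential size. We prove that it is PSPACE-complete for a strictly larger class, the games without forced leaks, and that this class can be recognized in polynomial space. We also answer two of their questions negatively. If the maximizer may randomize, then value $1$ is undecidable for leaktight games, and there is a leaktight game in which finite memory does not let the minimizer approach the value.
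\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic games with partial observation describe a controller that acts on a random system without seeing its state, in a hostile environment. Already for a blind controller with no opponent, that is, for a probabilistic automaton, it is undecidable whether a target can be reached with probability arbitrarily close to $1$~\cite{GO10}. One therefore looks for structural conditions under which the question can be answered. For automata, the absence of \emph{leaks} is such a condition, and it makes the problem PSPACE-complete~\cite{FGO12,FGKO15}.

Kelmendi and Gimbert~\cite{KG16} added a perfectly informed opponent. Their main theorem states that maxmin reachability is decidable for leaktight half-blind games, the maximizer being restricted to deterministic strategies. The opponent is costly in two ways. The algorithm records all of her possible replies in a \emph{belief monoid}, which can have $2^{2^{n-3}}$ elements for a leaktight game with $n$ maximizer states (Example~\ref{ex:large}). And the hypothesis rules out a game as soon as one of her strategies produces a leak, even if she is free to avoid it.

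\textbf{Our results.} We address both points. We define \emph{forced leaks}, and call a game \emph{weakly leaktight} if it has none. Like leaktightness, this property depends only on which transitions have positive probability.

\begin{theorem}\label{thm:main}
For half-blind games in which the maximizer plays deterministically, the following hold.
\begin{enumerate}
\item Every leaktight game is weakly leaktight, and the converse is false.
\item Whether a game is weakly leaktight is decidable in polynomial space.
\item Maxmin reachability is PSPACE-complete for weakly leaktight games, and also for leaktight games.
\end{enumerate}
\end{theorem}

Two questions are left open in~\cite{KG16}. The first is whether decidability extends to a maximizer who uses mixed strategies. The second is the conjecture that, in leaktight games, finite-memory strategies of the minimizer approach the value. Theorem~\ref{thm:mixed} gives a negative answer to both, already for games with deterministic transitions.

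\textbf{Comparison with previous work.} The closest results are those of~\cite{KG16} for games and of~\cite{FGKO15} for automata. We know of no later improvement of the former, and we claim nothing new for automata. From these papers we take the Markov monoid, the notion of a leak, and the estimate of a long product through its first and last factors. Our decomposition lemma is a variant of the trees of Simon~\cite{Sim90,Sim94} and Colcombet~\cite{Col13}. Bounding the nesting of iterations by a decreasing rank is an idea of Kirsten~\cite{Kir05}, applied to automata in~\cite{FGKO15}.

Three ingredients are new. First, we replace the set of all replies by a \emph{profile}, which records where the minimizer can go and which sets she can reach surely. Second, we prove soundness in the presence of leaks, by letting recurrence classes pour into one another. Third, although a profile takes exponential space to write down, we show that it need only be evaluated on polynomially many sets at a time.

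The undecidability part of Theorem~\ref{thm:mixed} follows from the elimination of chance moves by Chatterjee, Doyen, Gimbert and Henzinger~\cite{CDGH15}, once one observes that deterministic games are leaktight. The counterexample to the conjecture combines this elimination with the amplification of a bias from~\cite{GO10,KG16}, applied to a new gadget.

\textbf{Outline of the paper.} Section~\ref{sec:games} recalls the model and Section~\ref{sec:monoid} presents the algorithm. Section~\ref{sec:decomp} contains the decomposition lemma. The class of games is defined in Section~\ref{sec:leaks}. We prove correctness in Section~\ref{sec:correct} and the complexity bounds in Section~\ref{sec:pspace}. Section~\ref{sec:mixed} treats mixed strategies and memory.

\section{Half-Blind Games and Maxmin Reachability}\label{sec:games}

A \emph{half-blind game} has finite sets of states $S_1,S_2$, finite sets of actions $A_1,A_2$, an initial state $s_0\in S_1$ and final states $F\subseteq S_1$. Its transitions are distributions $p(s,a)$ on $S_2$ for $(s,a)\in S_1\times A_1$, and $p(t,b)$ on $S_1$ for $(t,b)\in S_2\times A_2$. We write $S=S_1$ and $n=|S|$, and call the elements of $A_1$ letters.

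The maximizer chooses a word $w\in A_1^*$, and one round is played for each of its letters. In a round with current state $s$ and letter $a$, a state $t$ is drawn from $p(s,a)$. The minimizer, who has seen the whole history up to $t$, picks $b\in A_2$, possibly at random. The next state is drawn from $p(t,b)$. If her strategy is $\tau$, we write $\PP^{w,\tau}(F)$ for the probability that the play from $s_0$ ends in $F$. In examples we only describe the effect of a whole round on $S$.

\begin{problem}[Maxmin reachability]
Given a game, decide whether $\lval=\sup_w\inf_\tau\PP^{w,\tau}(F)$ equals $1$.
\end{problem}

A \emph{move} is a pair $\gamma=(a,\alpha)$ with $a\in A_1$ and $\alpha:S_2\to A_2$. It defines a stochastic matrix
\[
P_\gamma(s,s')=\sum_{t}p(s,a)(t)\,p(t,\alpha(t))(s'),
\]
whose support we denote by $B_\gamma$. Let $\nu$ be the least positive entry of these matrices. A \emph{reply} to $w=a_1\cdots a_m$ is a sequence of moves $\pi=(a_1,\alpha_1)\cdots(a_m,\alpha_m)$, and $P_\pi$ is the product of their matrices.

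For $f:S\to[0,1]$ put
\[
\Phi_af(s)=\sum_t p(s,a)(t)\max_b\sum_{s'}p(t,b)(s')f(s'),
\qquad \Phi_w=\Phi_{a_1}\circ\cdots\circ\Phi_{a_m}.
\]
These operators are monotone and positively homogeneous. By backward induction, $\Phi_wf(s)$ is the largest expectation of $f$ that the minimizer can obtain from $s$ against $w$, and it equals the maximum of $(P_\pi f)(s)$ over the replies $\pi$ to $w$. In particular
\begin{equation}\label{eq:value}
1-\lval=\inf_w\Phi_w\one_{S\setminus F}(s_0)=\inf_w\max_\pi\sum_{t\notin F}P_\pi(s_0,t).
\end{equation}
For $X\subseteq S$ let $\sigma_w(X)=\{s\mid\Phi_w\one_X(s)=1\}$. From these states the minimizer can make sure that the play ends in $X$. We have $\Phi_uf(s)=1$ exactly when $s\in\sigma_u(f^{-1}(1))$, so $\sigma_{uv}=\sigma_u\circ\sigma_v$.

\section{The Profile Monoid Algorithm}\label{sec:monoid}

\subsection{Binary Matrices and Their Rank}

We identify an $S\times S$ binary matrix $U$ with its set of edges $s\edge{U}t$, and use the Boolean product. The matrix is \emph{total} if every state has a successor. For $X\subseteq S$, let $UX$ be the set of states that have a successor in $X$.

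Let $E$ be idempotent, hence transitive, and let $D$ be a set of states that have a loop in $E$. Define
\[
E[D]=\{(s,t)\mid s\edge{E}r\edge{E}t\text{ for some }r\in D\}.
\]
It is immediate that
\begin{equation}\label{eq:absorb}
E[D]\subseteq E,\qquad E\,E[D]=E[D]\,E=E[D]\,E[D]=E[D].
\end{equation}
If $D$ contains all states with a loop then $E[D]=E$, because $E=E^{n+2}$ and a path of length $n+2$ repeats an inner state.

Suppose that $E$ is also total. A state $r$ is \emph{$E$-recurrent} if $r\edge{E}t$ implies $t\edge{E}r$. The recurrent states split into \emph{classes}, and the successors of a recurrent state are exactly the members of its class. Every state has an edge into some class, and therefore edges to all members of that class. For a map $\varphi$ from classes to classes, define
\[
E^\varphi=\{(s,t)\mid s\in EK\text{ and }t\in\varphi(K)\text{ for some class }K\}.
\]
When $\varphi$ is the identity we obtain the iteration $E^\#$ of~\cite{FGO12}, which is $E[D]$ for the set $D$ of recurrent states. In general $E^\varphi$ is total, and
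\begin{equation}\label{eq:phi}
E^\varphi=E^\#E^\varphi=E^\varphi E.
\end{equation}
We call $\varphi$ \emph{admissible} if it is the identity or is not injective.

The \emph{rank} $h(U)\in\{0,\dots,n\}$ is the largest $k$ for which there is a chain $UX_0\subsetneq\cdots\subsetneq UX_k$.

\begin{lemma}\label{lem:rank}
Let $U,V$ be binary matrices, and let $E,D$ be as above.
\begin{enumerate}
\item $h(UV)\le\min(h(U),h(V))$.
\item If $E[D]\ne E$ then $h(E[D])<h(E)$.
\item If $E$ is total, $\varphi$ is admissible and $E^\varphi\neq E$, then $h(E^\varphi)<h(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a chain we may assume $X_0\subseteq\cdots\subseteq X_k$, since replacing $X_i$ by $X_0\cup\cdots\cup X_i$ does not change the chain.

(1) A chain of sets $UVX_i$ is a chain for $U$, and the sets $VX_i$ form a strict chain for $V$.

(2) Put $E'=E[D]$. Some state $r$ has a loop in $E$ but not in $E'$, since otherwise $E\subseteq EE'E=E'$. Take a longest chain $\emptyset=Y_0\subsetneq\cdots\subsetneq Y_k$ for $E'$. By~\eqref{eq:absorb}, $EY_i=E'Y_i=Y_i$ for all $i$. Let $i$ be the last index with $r\notin Y_i$, and put $Z=E(Y_i\cup\{r\})$. Then $Z$ contains $Y_i$ and $r$. Moreover $E'Z=Y_i\cup E'\{r\}$ does not contain $r$, so $Z$ is none of the $Y_j$. If $i<k$ then $Z\subseteq EY_{i+1}=Y_{i+1}$. Inserting $Z$ after $Y_i$ gives a longer chain for $E$.

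(3) If $\varphi$ is the identity, use (2). Otherwise let $K_1,\dots,K_c$ be the classes. The sets $E(K_1\cup\cdots\cup K_i)$ for $0\le i\le c$ show that $h(E)\ge c$. The set $E^\varphi X$ depends only on which classes in the image of $\varphi$ meet $X$. There are at most $c-1$ classes in that image, so $h(E^\varphi)\le c-1$.
\end{proof}

\subsection{The Profile Monoid}

A \emph{profile} is a pair $(R,\sigma)$ of a binary matrix and a map $2^S\to2^S$. The product is $(R,\sigma)(R',\sigma')=(RR',\sigma\circ\sigma')$. The profile of a letter $a$ is $(R_a,\sigma_a)$, where $R_a=\bigcup_\alpha B_{(a,\alpha)}$. An edge of $R$ is meant to say that the minimizer can make this transition with non-negligible probability.

\begin{definition}[Iteration]
Let $(R,\sigma)$ be idempotent. A state $r$ is \emph{waiting} if $r\edge{R}r$ and $r\in\sigma(R\{r\})$. Put $R^\sigma=R[W]$, where $W$ is the set of waiting states. The \emph{iteration} of $(R,\sigma)$ is $(R^\sigma,\sigma)$.
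\end{definition}

From a waiting state $r$, the minimizer can let any amount of time pass without losing the option of returning to $r$. Iteration keeps the edges that pass through such a state.

If $r$ is waiting, all edges of $R$ into or out of $r$ belong to $R^\sigma$. So $r$ is also waiting for the idempotent $(R^\sigma,\sigma)$, and
\begin{equation}\label{eq:twice}
(R^\sigma)^\sigma=R^\sigma.
\end{equation}

\begin{definition}[Profile monoid]
The \emph{profile monoid} $\pro$ is the least set that contains the unit and the profiles of the letters and is closed under product and iteration. A profile $(R,\sigma)$ is a \emph{witness} if all $R$-successors of $s_0$ are final.
\end{definition}

The \emph{profile monoid algorithm} answers yes exactly when $\pro$ contains a witness. Section~\ref{sec:pspace} shows how to obtain this answer, for weakly leaktight games, without constructing $\pro$.

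\subsection{The Extended Profile Monoid}

To say when the answer is right, we follow one reply alongside the profile. We use quadruples $(R,\sigma,U,\tU)$, multiplied componentwise. As in~\cite{FGKO15,KG16}, the matrix $\tU$ stands for the positive entries of the reply's matrix, and $U$ for entries that are bounded away from zero. A move $\gamma=(a,\alpha)$ gives the quadruple $x_\gamma=(R_a,\sigma_a,B_\gamma,B_\gamma)$.

\begin{definition}[Extended profile monoid]
The \emph{iterates} of an idempotent $(R,\sigma,E,\tE)$ with $E$ total are the quadruples
\[
(R^\sigma,\sigma,E^\varphi,\tE),\qquad\text{where $\varphi$ is admissible and }E^\varphi\subseteq R^\sigma\cap\tE.
\]
The monoid $\epro$ is the least set that contains the unit and all $x_\gamma$ and is closed under product and under taking iterates.
\end{definition}

The map $\varphi$ allows for small probabilities that accumulate and carry the mass of a class $K$ to another class $\varphi(K)$.

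Every $(R,\sigma,U,\tU)\in\epro$ has the following properties, which hold for the generators and are preserved by both operations. Its profile $(R,\sigma)$ is in $\pro$, the matrix $U$ is total, $U\subseteq R\cap\tU$, and
\begin{equation}\label{eq:sure}
\text{if all $\tU$-successors of $s$ lie in $X$, then }s\in\sigma(X).
\end{equation}

Define the rank of a profile as $h(R)$, and that of a quadruple as $h(R)+h(U)$. We denote both by $h$. Lemma~\ref{lem:rank}, \eqref{eq:absorb} and~\eqref{eq:phi} give the following at once.

\begin{lemma}\label{lem:drop}
In both monoids, $h(xy)\le\min(h(x),h(y))$. If $y$ is the iteration of a profile $x$, or an iterate of a quadruple $x$, then $yx=y$, and either $y=x$ or $h(y)<h(x)$.
\end{lemma}

\section{Decompositions of Bounded Height}\label{sec:decomp}

We use two classical facts about a finite semigroup $N$. By Ramsey's theorem, there is a number $L$ such that every sequence of $L$ elements of $N$ has a nonempty interval with idempotent product. The second fact is the factorization forest theorem.

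\begin{theorem}[\cite{Sim90}]\label{thm:simon}
Every nonempty finite sequence of elements of $N$ is the sequence of leaves of an ordered tree of height at most $9|N|$ with the following property. Label each node by the product of the leaves below it. Then every inner node has either two children, or at least three children all labeled by the same idempotent.
\end{theorem}

An idempotent of $\epro$ can have several iterates, so we need a version of decomposition trees that does not treat iteration as a function. A \emph{factor} of a sequence means a nonempty interval of its positions.

\begin{lemma}\label{lem:decomp}
Let $h:N\to\{0,\dots,q\}$ satisfy $h(xy)\le\min(h(x),h(y))$, and put $H=(q+1)(9|N|+1)$. Let $u$ be a nonempty finite sequence. Suppose that each factor $v$ of $u$ is given sets $T_0(v)\subseteq\cdots\subseteq T_H(v)\subseteq N$ such that, for all $\ell<H$:
\begin{enumerate}
\item[(a)] $T_0(v)\neq\emptyset$ if $v$ has length one;
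\item[(b)] $T_\ell(v)\,T_\ell(v')\subseteq T_{\ell+1}(vv')$ for consecutive factors $v,v'$;
\item[(c)] if $v_1,\dots,v_m$ are consecutive factors, $m\ge3$, and an idempotent $e$ lies in every $T_\ell(v_i)$, then $T_{\ell+1}(v_1\cdots v_m)$ contains $e$ or an element of rank less than $h(e)$.
\end{enumerate}
Then $T_H(u)\ne\emptyset$.
\end{lemma}

\begin{proof}
Put $B=9|N|$. We prove the following for $i=0,\dots,q+1$, with $\ell=i(B+1)$. One can write $u=v_1\cdots v_pv$, where each $T_\ell(v_j)$ contains an element $x_j$ of rank at most $q-i$, and $v$ is empty or $T_\ell(v)\ne\emptyset$. For $i=0$ this follows from (a). For $i=q+1$ it forces $p=0$, which proves the lemma.

Assume the statement for some $i\le q$. A \emph{run} is a factor $v_j\cdots v_{j'}$. It is \emph{low} if its set $T_{\ell+B}$ contains an element of rank less than $q-i$.

A run with no low subrun has nonempty $T_{\ell+B}$. To see this, take the tree given by Theorem~\ref{thm:simon} for $x_j,\dots,x_{j'}$. All its labels have rank at most $q-i$. By induction, the label of a node of height $b$ lies in the set $T_{\ell+b}$ of the corresponding run, since the second alternative in (c) would give a low subrun.

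Now repeatedly remove from $v_1\cdots v_p$ the shortest initial run that has a low subrun. Each removed run has the form $yz$, where $z$ is low and $y$ is empty or has no low subrun. By (b), the set $T_{\ell+B+1}(yz)$ contains an element of rank less than $q-i$. What remains of $v_1\cdots v_p$ has no low subrun. So its concatenation with $v$ is empty or has nonempty $T_{\ell+B+1}$. This proves the statement for $i+1$.
\end{proof}

\section{Forced Leaks}\label{sec:leaks}

We first recall the hypothesis of~\cite{KG16}. The \emph{extended Markov monoid} is generated by the unit and the pairs $(B_\gamma,B_\gamma)$, under product and the operation $(E,\tE)^\#=(E^\#,\tE)$ on idempotents. An idempotent $(E,\tE)$ is a \emph{leak} if $\tE$ has an edge between two different classes of $E$. A game is \emph{leaktight} if this monoid contains no leak.\footnote{In~\cite{KG16} the condition is imposed on the members of the sets that form the extended belief monoid. These members are exactly the elements of the extended Markov monoid. Indeed, an idempotent pair that belongs to a set $\mathbf u$ also belongs to the idempotent power of $\mathbf u$, and its iteration belongs to the iteration of that power.}

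We only exclude the case where a reply treats a state $r$ as recurrent, although the minimizer cannot wait at any state that communicates with $r$.

\begin{definition}[Forced leak]
An idempotent $(R,\sigma,E,\tE)\in\epro$ is a \emph{forced leak} if some $E$-recurrent state has no loop in $R^\sigma$. A game is \emph{weakly leaktight} if $\epro$ contains no forced leak.
\end{definition}

Since $E\subseteq R$ and $RR^\sigma=R^\sigma$, an idempotent that is not a forced leak satisfies
\begin{equation}\label{eq:noleak}
E^\#\subseteq R^\sigma .
\end{equation}

\begin{proposition}\label{prop:incl}
Every leaktight game is weakly leaktight.
\end{proposition}

\begin{proof}
If $(E,\tE)$ is not a leak, then $E^\varphi\subseteq\tE$ forces $\varphi$ to be the identity. By induction, the last two components of every element of $\epro$ therefore form an element of the extended Markov monoid.

Let $(R,\sigma,E,\tE)\in\epro$ be idempotent, and let $r$ be $E$-recurrent. Suppose that $r\edge{\tE}t$, and choose a recurrent $r'$ with $t\edge{E}r'$. Then $r\edge{\tE}r'$, so $r$ and $r'$ are in the same class. Hence $t\edge{E}r$, and $t\in R\{r\}$. By~\eqref{eq:sure}, $r\in\sigma(R\{r\})$. Also $r$ has a loop in $E\subseteq R$. So $r$ is waiting and has a loop in $R^\sigma$.
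\end{proof}

The inclusion is strict. We take the leaking automaton of~\cite[Section~5]{KG16} and let the minimizer decide whether the rare event is fatal.

\begin{example}\label{ex:strict}
The states are $c$, $d$ and an absorbing state $z$. The letter $a$ fixes $d$, and sends $c$ to $c$ or $d$ with probability $1/2$ each. The letter $b$ sends $d$ to $c$, and at $c$ it lets the minimizer choose between $c$ and $z$.

Let $B$ be the support for $a$, and $B'$ the support for $b$ when she chooses $z$. The square of $(B^\#B',BB')$ is idempotent, has the classes $\{c\}$ and $\{z\}$, and has the edge $c\to z$ in its second component. So the game is not leaktight.

Put $Q=\{c,d\}$. In every element of $\epro$ we have $Q\subseteq\sigma(Q)$, since she can always choose $c$. The state $z$ is its own only successor, and is waiting in every idempotent. Call an element \emph{flat} if $c$ and $d$ have the same nonempty set of $R$-successors in $Q$. In a flat idempotent, every $r\in Q$ with a loop has $R\{r\}=Q$ and is waiting. Hence $R^\sigma=R$, the idempotent is not a forced leak, and its iterates are flat.

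The generators for $b$ are flat. The generator $x$ for $a$ is idempotent, its recurrent states $d,z$ are its waiting states, and its iterates are flat. Multiplying a flat element, on either side, by $x$ or by a flat element gives a flat element. So $\epro$ consists of the unit, $x$ and flat elements, and the game is weakly leaktight.
\end{example}

The next example justifies the size of the belief monoid quoted in the introduction. We only need the fact that this monoid contains, for each word $w$, the set of supports of the matrices $P_\pi$ for the replies $\pi$ to $w$.

\begin{example}\label{ex:large}
Take states $c,d$ and absorbing states $z_0,\dots,z_m$, so that $n=m+3$. The letter $0$ sends $d$ to $z_0$, and at $c$ it lets the minimizer choose between $c$ and $d$. A letter $i\in\{1,\dots,m\}$ fixes $c$, and sends $d$ to $d$ or $z_i$ with probability $1/2$ each.

In every element $(U,\tU)$ of the extended Markov monoid other than the unit, $d$ has a $U$-edge to an absorbing state. If $c$ has a loop, it has no other $\tU$-successor. So the game is leaktight.

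Given subsets $I_1,\dots,I_k$ of $\{1,\dots,m\}$, let the word $u_j$ list $I_j$. Over all replies to $0u_10\cdots u_k0$, the supports of row $c$ are $\{c\}$, $\{d\}$ and the sets $\{z_0\}\cup\{z_i\mid i\in I_j\}$. Hence the $2^{2^m}$ families of subsets give distinct elements of the belief monoid.
\end{example}

Finally, call a game \emph{deterministic} if all its transition probabilities are $0$ or $1$.

\begin{lemma}\label{lem:det}
Deterministic games are leaktight.
\end{lemma}

\begin{proof}
Each $B_\gamma$ is the graph of a function, and $E^\#=E$ for the graph of an idempotent function. So the extended Markov monoid contains only pairs $(U,U)$, and none of these is a leak.
\end{proof}

\section{Correctness of the Profile Monoid Algorithm}\label{sec:correct}

\begin{theorem}\label{thm:correct}
A weakly leaktight game has $\lval=1$ if and only if $\pro$ contains a witness.
\end{theorem}

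The two directions are Theorems~\ref{thm:sound} and~\ref{thm:complete}. Only the first uses the hypothesis.

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
If the game is weakly leaktight and $\pro$ contains a witness, then $\lval=1$.
\end{theorem}

For $0<\lambda\le1$, say that a stochastic matrix $P$ \emph{$\lambda$-dominates} $(U,\tU)$ if its support is $\tU$ and $P(s,t)\ge\lambda$ for all edges of $U$. We use the same word for a quadruple that ends in $(U,\tU)$. If $P$ $\lambda$-dominates $x$ and $P'$ $\lambda'$-dominates $x'$, then $PP'$ $\lambda\lambda'$-dominates $xx'$.

\begin{lemma}\label{lem:realize}
Let the game be weakly leaktight and let $(R,\sigma)\in\pro$. There is $\mu>0$ such that, for every $\epsilon>0$, some word $w$ has the following properties for all replies $\pi$ to $w$:
\begin{enumerate}
\item[(i)] in each row of $P_\pi$, the entries outside $R$ sum to at most $\epsilon$;
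\item[(ii)] $P_\pi$ $\mu$-dominates an element of $\epro$ with profile $(R,\sigma)$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:sound} follows from~\eqref{eq:value} and property (i) for the witness. Property (ii) serves to carry the induction, and it matters that $\mu$ does not depend on $\epsilon$. We begin with an estimate on long products that remains valid for leaks.

\begin{lemma}\label{lem:long}
Let $(E,\tE)$ be idempotent with $E$ total. If $m\ge3$ and $P_1,\dots,P_m$ all $\lambda$-dominate $(E,\tE)$, then their product $(\lambda^5/n^2)$-dominates $(E^\varphi,\tE)$ for some admissible $\varphi$.
\end{lemma}

\begin{proof}
The product has support $\tE$. Choose a state $r_K$ in each class $K$, and put $\delta=\lambda/n$. Let $Q$ be a nonempty product of consecutive $P_i$. We claim that
\begin{equation}\label{eq:somewhere}
\text{for each class $K$ there is a class $K'$ with }Q(r_K,r_{K'})\ge\delta.
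\end{equation}
Indeed, without its last factor $Q$ has an entry $(r_K,t)$ of size at least $1/n$, and $t\edge{E}r_{K'}$ for some $K'$.

Put $Q_j=P_2\cdots P_j$, with $Q_1$ the identity matrix. Let $j$ be the largest index in $\{1,\dots,m-2\}$ such that $Q_j(r_K,r_K)\ge\delta$ for all $K$. Then $Q_{j+1}(r_K,r_K)\ge\delta\lambda$ for all $K$. If $j=m-2$, let $\varphi$ be the identity.

Otherwise, by the maximality of $j$ and~\eqref{eq:somewhere}, there are classes $K_0\ne K_1$ with $Q_{j+1}(r_{K_0},r_{K_1})\ge\delta$. Let $f$ send $K_0$ to $K_1$ and fix the other classes. Let $g$ be a map $K\mapsto K'$ given by~\eqref{eq:somewhere} for $P_{j+2}\cdots P_{m-1}$. Put $\varphi=g\circ f$, which is not injective.

In both cases $Q_{m-1}(r_K,r_{\varphi(K)})\ge\delta^2\lambda$ for all $K$. If $s\in EK$ and $t\in\varphi(K)$, the entry $(s,t)$ of the whole product is at least
\[
P_1(s,r_K)\,Q_{m-1}(r_K,r_{\varphi(K)})\,P_m(r_{\varphi(K)},t)\ge\delta^2\lambda^3=\lambda^5/n^2.\qedhere
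\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
We use induction on the construction of $\pro$.

\textbf{Generators and products.} For the unit take the empty word. For the profile of a letter take that letter, with $\mu=\nu$. For a product, concatenate the two words obtained for $\epsilon/2$ and multiply the two constants.

\textbf{Iteration.} Let $e=(R,\sigma)$ be idempotent and satisfy the lemma with constant $\mu_0$. Put $e'=(R^\sigma,\sigma)$, and let $N$ be the set of elements of $\epro$ with profile $e$ or $e'$. By~\eqref{eq:absorb}, $N$ is a semigroup, in which a product has profile $e'$ whenever one of its factors does. Take $L$ and $H$ for $N$ as in Section~\ref{sec:decomp}, with $q=2n$. Define
\[
\mu_{\ell+1}=\mu_\ell^5/n^2,\qquad \mu=\mu_0^L\,\mu_H .
\]
Given $\epsilon$, choose first $k>L$ and then $\eta>0$ such that
\[
(1-\mu_0^L)^{\lfloor k/L\rfloor}\le\epsilon/2,\qquad k\eta<\min(\epsilon/2,\mu_H).
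\]
Let $w$ be the word for $e$ and $\eta$. We show that $w^k$ works for $e'$ and $\epsilon$.

A reply to $w^k$ consists of $k$ replies to $w$. Their matrices $P_1,\dots,P_k$ $\mu_0$-dominate elements $x_1,\dots,x_k$ with profile $e$. Consider the Markov chain whose $i$th step has matrix $P_i$. From any state and over any interval of time, it takes a step outside $R$ with probability at most $k\eta$. Since $R$ is transitive,
\begin{equation}\label{eq:small}
\text{in a product of consecutive $P_i$, all entries outside $R$ are less than $\mu_H$.}
\end{equation}

\emph{Property (i).} Fix a starting state $s$. Let $X$ consist of $s$ and its $R$-successors, and let $Z$ be the set of its $R^\sigma$-successors. Both sets are closed under $R$-successors.

Among any $L$ consecutive $x_i$, some interval has an idempotent product $(R,\sigma,E,\tE)$. From any state of $X$ we build a path along the third components of these $L$ elements. Follow arbitrary edges up to the interval, cross the interval so as to arrive at an $E$-recurrent state $r$, and continue arbitrarily. All these edges lie in $R$, so $s\edge{R}r$. There is no forced leak, so $r$ has a loop in $R^\sigma$. Hence $r\in Z$, and the path ends in $Z$. Its probability is at least $\mu_0^L$.

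By the Markov property, the probability that all $k$ steps lie in $R$ and the last state is outside $Z$ is at most $(1-\mu_0^L)^{\lfloor k/L\rfloor}$. Adding $k\eta$ gives (i).

\emph{Property (ii).} For a factor $v$ of the sequence $P_{L+1},\dots,P_k$, let $T_\ell(v)$ be the set of elements of $N$ that the product over $v$ $\mu_\ell$-dominates. Conditions (a) and (b) of Lemma~\ref{lem:decomp} hold, the latter because $\mu_\ell^2\ge\mu_{\ell+1}$.

For (c), let $x=(R',\sigma,E,\tE)$ be the common idempotent, where $R'$ is $R$ or $R^\sigma$. By~\eqref{eq:twice}, $(R')^\sigma=R^\sigma$ in both cases. By Lemma~\ref{lem:long}, the product $\mu_{\ell+1}$-dominates $(E^\varphi,\tE)$ for an admissible $\varphi$. In particular $E^\varphi\subseteq\tE$, and $E^\varphi\subseteq R$ by~\eqref{eq:small}. Now~\eqref{eq:phi} and~\eqref{eq:noleak} give
\[
E^\varphi=E^\#E^\varphi\subseteq R^\sigma R=R^\sigma .
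\]
So $(R^\sigma,\sigma,E^\varphi,\tE)$ is an iterate of $x$ and lies in $N$. By Lemma~\ref{lem:drop} it equals $x$ or has smaller rank, which proves (c). It follows that $P_{L+1}\cdots P_k$ $\mu_H$-dominates an element of $N$.

Finally, some interval of $x_1,\dots,x_L$ has an idempotent product $(R,\sigma,E,\tE)$. By~\eqref{eq:noleak}, the quadruple $(R^\sigma,\sigma,E^\#,\tE)$ is one of its iterates. Substitute this iterate for the interval. Since $E^\#\subseteq E$, we find that $P_1\cdots P_L$ $\mu_0^L$-dominates an element of $N$ with profile $e'$. Multiplying the two parts gives (ii).
\end{proof}

\subsection{Completeness}

\begin{theorem}[Completeness]\label{thm:complete}
In every half-blind game with $\lval=1$, the monoid $\pro$ contains a witness.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:decomp} with $N=\pro$ and $q=n$. Put $\lambda_\ell=\nu^{2^\ell}$. For a word $v$, let $T_\ell(v)$ be the set of $(R,\sigma)\in\pro$ such that
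\[
\sigma=\sigma_v\qquad\text{and}\qquad\Phi_v\one_{\{t\}}(s)\ge\lambda_\ell\ \text{ whenever }s\edge{R}t.
\]
Condition (a) holds by the definition of $\nu$. Condition (b) follows from $\sigma_{vv'}=\sigma_v\circ\sigma_{v'}$ and the monotonicity and homogeneity of $\Phi_v$.

For (c), let the idempotent $(R,\sigma)$ lie in $T_\ell(v_1),\dots,T_\ell(v_m)$. Both $v=v_1\cdots v_m$ and $v'=v_2\cdots v_{m-1}$ satisfy $\sigma_v=\sigma_{v'}=\sigma$. Suppose that $s\edge{R}r\edge{R}t$ with $r$ waiting, and put $X=R\{r\}$. Then $X\subseteq R\{t\}$ and $r\in\sigma(X)$, so
\[
\Phi_{v_m}\one_{\{t\}}\ge\lambda_\ell\one_X,\qquad
\Phi_{v'}\one_X\ge\one_{\{r\}},\qquad
\Phi_{v_1}\one_{\{r\}}(s)\ge\lambda_\ell.
\]
Hence $\Phi_v\one_{\{t\}}(s)\ge\lambda_\ell^2$, and $(R^\sigma,\sigma)\in T_{\ell+1}(v)$. With Lemma~\ref{lem:drop} this proves (c).

So $T_H(w)$ is nonempty for every word $w$; for the empty word it contains the unit. If there is no witness, every profile in $\pro$ has an edge from $s_0$ to a state outside $F$. Then~\eqref{eq:value} gives $1-\lval\ge\lambda_H>0$.
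\end{proof}

\section{Complexity of the Problem}\label{sec:pspace}

\begin{theorem}\label{thm:pspace}
There is a polynomial-space algorithm that decides whether a given game is weakly leaktight and, if it is, whether $\lval=1$. Maxmin reachability is PSPACE-hard for deterministic games.
\end{theorem}

Together with Proposition~\ref{prop:incl}, Example~\ref{ex:strict} and Lemma~\ref{lem:det}, this proves Theorem~\ref{thm:main}. We first bound the nesting of iterations, and then show how to avoid storing $\sigma$.

\subsection{The Depth of Iterations}

Let $\epro_0$ be the monoid generated by the $x_\gamma$ under product. Let $\epro_{d+1}$ be the monoid generated by $\epro_d$ and the iterates of its idempotents.

\begin{lemma}\label{lem:depth}
$\epro=\epro_{2n}$.
\end{lemma}

\begin{proof}
We show that $x\in\epro_{2n-h(x)}$, by induction on the construction of $x$. This is clear for the unit and the generators. It passes to products because the rank of a product is at most that of each factor. It passes to iterates because an iterate of $x$ equals $x$ or has smaller rank.
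\end{proof}

\subsection{Evaluating Profiles on Few Sets}

The \emph{shadow} of $x=(R,\sigma,U,\tU)$ is $\sh(x)=(R,U,\tU)$. A \emph{query} consists of a triple $\mathbf t$ of binary matrices and a list of pairs $(Y_i,Y_i')$ of subsets of $S$. The element $x$ \emph{satisfies} the query if $\sh(x)=\mathbf t$ and $\sigma(Y_i)=Y_i'$ for all $i$.

We define a nondeterministic procedure $\Test_d$ on queries. It builds a product from right to left. It stores a triple $\mathbf c$, initially the unit, and sets $Z_i$, initially $Y_i$. It repeatedly performs one of the following steps, and rejects if a check or a recursive call fails.

\begin{itemize}
\item \textbf{Move.} Guess $\gamma=(a,\alpha)$. Replace $\mathbf c$ by $\sh(x_\gamma)\,\mathbf c$, and each $Z_i$ by $\sigma_a(Z_i)$.

\item \textbf{Iteration} (if $d\ge1$). Guess an idempotent triple $(R,E,\tE)$ and sets $D_r\subseteq S$ for $r\in S$. Call $\Test_{d-1}$ on this triple, with the list
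\begin{equation}\label{eq:list}
(Z_i,Z_i)\ \text{ for all }i,\qquad (R\{r\},D_r)\text{ and }(D_r,D_r)\ \text{ for all }r\in S.
\end{equation}
Put $W=\{r\mid r\edge{R}r\text{ and }r\in D_r\}$. Guess an admissible $\varphi$ and check that $E^\varphi\subseteq R[W]\cap\tE$. Replace $\mathbf c$ by $(R[W],E^\varphi,\tE)\,\mathbf c$, and leave the $Z_i$ unchanged.

\item \textbf{Stop.} Check that $\mathbf c=\mathbf t$ and $Z_i=Y'_i$ for all $i$, and accept.
\end{itemize}

The procedure never checks that $\sigma$ is idempotent. The following observation makes this unnecessary.
\begin{quote}
$(*)$ If $x$ satisfies a query with an idempotent triple and a list of the form~\eqref{eq:list}, then so does every positive power of $x$. In particular its idempotent power does, and the set of waiting states of that power is $W$.
\end{quote}

\begin{lemma}\label{lem:test}
$\Test_{2n}$ has an accepting run on a query if and only if some element of $\epro$ satisfies the query.
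\end{lemma}

\begin{proof}
($\Rightarrow$) We prove this for every $\Test_d$, by induction on $d$. The invariant is that some $x\in\epro$ has shadow $\mathbf c$ and maps each $Y_i$ to $Z_i$. A move step multiplies $x$ on the left by $x_\gamma$. In an iteration step, the induction hypothesis and $(*)$ give an idempotent $(R,\sigma,E,\tE)\in\epro$ with $R^\sigma=R[W]$ and $\sigma(Z_i)=Z_i$ for all $i$. The step multiplies $x$ on the left by one of its iterates. So the invariant is preserved.

($\Leftarrow$) Say that $\Test_d$ \emph{can apply} an element $x$ with second component $\sigma$ if, from any $\mathbf c$ and any list of sets $Z_i$, some sequence of steps leads to $\sh(x)\,\mathbf c$ and the sets $\sigma(Z_i)$. By Lemma~\ref{lem:depth}, it suffices to show that $\Test_d$ can apply every element of $\epro_d$. We use induction on $d$.

The elements that $\Test_d$ can apply form a monoid. This monoid contains the $x_\gamma$ and, for $d\ge1$, everything that $\Test_{d-1}$ can apply. It remains to treat an iterate $y$ of an idempotent $x=(R,\sigma,E,\tE)\in\epro_{d-1}$.

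First apply $x$. Since $\sigma$ is idempotent, it fixes all the resulting sets $Z_i$. Now perform an iteration step with the triple $\sh(x)$, the sets $D_r=\sigma(R\{r\})$, and the map $\varphi$ that defines $y$. The element $x$ satisfies the recursive query, so the call can accept by applying $x$. Altogether we have applied $yx$, which equals $y$ by Lemma~\ref{lem:drop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
To find a forced leak, guess an idempotent triple $(R,E,\tE)$ and sets $D_r$. Run $\Test_{2n}$ with the list~\eqref{eq:list}, taking no sets $Z_i$. Then check that some $E$-recurrent state has no loop in $R[W]$. By Lemma~\ref{lem:test} and $(*)$, this can succeed exactly when there is a forced leak.

If there is none, Lemma~\ref{lem:realize}(ii) shows that the profiles occurring in $\epro$ are exactly those of $\pro$. To find a witness, guess a triple $(R,U,\tU)$ in which all $R$-successors of $s_0$ are final, and run $\Test_{2n}$ with the empty list. By Theorem~\ref{thm:correct}, this can succeed exactly when $\lval=1$.

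In both searches the recursion stack has at most $2n+1$ frames. Each call adds $2n$ pairs to the list, so a frame holds $O(n^2)$ subsets of $S$ and a constant number of matrices. The stack therefore takes $O(n^4)$ bits. A move can be guessed, and $B_\gamma$, $R_a$ and $\sigma_a(Z)$ can be computed, in polynomial time. Both searches thus run in nondeterministic polynomial space. By Savitch's theorem, their outcomes can be computed in deterministic polynomial space.

For hardness, recall that it is PSPACE-complete to decide whether finitely many given deterministic finite automata accept a common word~\cite{Koz77}. Take their disjoint union and add a non-final initial state. In the first round, whatever the letter, the minimizer moves to the initial state of an automaton of her choice. From then on the play follows that automaton. This game is deterministic. Its maxmin value is $1$ if there is a common word, and $0$ otherwise.
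\end{proof}

\section{Mixed Strategies and Memory}\label{sec:mixed}

A \emph{mixed word} is a probability distribution $\omega$ on $A_1^*$. A \emph{finite-memory strategy} of the minimizer has a finite set of memory states, with an initial distribution. In each round it draws her action and her next memory state from a distribution that depends on the current memory state and on the triple $(s,a,t)$ of that round. This covers the probabilistic transducers of~\cite{KG16}. As in that paper, put
\[
\val=\sup_\omega\inf_\tau\PP^{\omega,\tau}(F),\qquad
\val^f=\inf_{\tau\text{ finite-memory}}\ \sup_w\PP^{w,\tau}(F).
\]
The conjecture of~\cite{KG16} is that $\val=\val^f$ for leaktight games.

\begin{theorem}\label{thm:mixed}
For deterministic half-blind games, and hence for leaktight ones, it is undecidable whether $\val=1$. Moreover, there is a deterministic game with $\val\le1/2$ and $\val^f=1$.
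\end{theorem}

\subsection{Removing Chance Moves}

The next lemma adapts the simulation of chance by the two players from~\cite{CDGH15}. We include the proof in order to keep track of memory.

\begin{lemma}\label{lem:dice}
Let $G$ be a game with rational probabilities in which each $p(t,b)$, for $t\in S_2$, is concentrated on one state. One can compute a deterministic game $G'$, with final states $F'$, and associate with every word $w$ of $G$ a mixed word $\hat w$ of $G'$, so that:
\begin{enumerate}
\item for each strategy $\tau$ in $G$ there is $\tau'$ in $G'$ with $\sup_{w'}\PP^{w',\tau'}(F')\le\sup_w\PP^{w,\tau}(F)$;
\item for each strategy $\tau'$ in $G'$ there is $\tau$ in $G$, finite-memory if $\tau'$ is, with $\PP^{\hat w,\tau'}(F')=\PP^{w,\tau}(F)$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be a common denominator of the probabilities. Choose a map $g:S_1\times A_1\times\ZZ_q\to S_2$ such that $g(s,a,\xi)$ has law $p(s,a)$ when $\xi$ is uniform.

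In $G'$, the letter $(a,z)\in A_1\times\ZZ_q$ leads from the state $(s,y)\in S_1\times\ZZ_q$ to $g(s,a,y+z)$. The action $(b,y')\in A_2\times\ZZ_q$ leads from $t\in S_2$ to $(s',y')$, where $s'$ is the successor of $(t,b)$ in $G$. We add a non-final initial state, and an initial round in which the letter is ignored and the minimizer moves to a state $(s_0,y)$ of her choice. Put $F'=F\times\ZZ_q$.

(1) Let $\tau'$ follow $\tau$ and draw each $y$ uniformly and independently. Against any fixed word the sums $y+z$ are independent and uniform. So, after the initial round, the play projects to a play of $G$ under $\tau$.

(2) Let $\hat w$ consist of a fixed first letter followed by the letters of $w$, each paired with an independent uniform $z$. Then each sum $y+z$ is uniform and independent of the earlier rounds. The strategy $\tau$ runs $\tau'$ privately and remembers its last $y$. On seeing $(s,a,t)$, it draws $\xi$ uniformly among the solutions of $g(s,a,\xi)=t$ and reports $z=\xi-y$ to $\tau'$. This reproduces the law of the play of $G'$. Besides the memory of $\tau'$ it stores only $y$.
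\end{proof}

\subsection{A Game That Needs Infinite Memory}

The idea is to force the minimizer to generate an undamped rotation by an irrational angle, which no finite Markov chain can do.

The game $G_*$ has an initial \emph{idle} state, a \emph{reference} state, and two absorbing states \emph{win} and \emph{lose}. Only \emph{win} is final. The other states are the triples $(x,x',x'')$ over $\{0,\pm\frac12,\pm1\}$. The \emph{start triple} is $(-\frac12,0,\frac12)$. There are four letters, and each fixes the states not mentioned in its description.
\begin{itemize}
\item The letter $a$ sends $(x,x',x'')$ to $(x',x'',1)$ or $(x',x'',-1)$, as the minimizer chooses.
\item The letters $+$ and $-$ are \emph{tests}. The test $\pm$ sends $(x,x',x'')$ to the start triple with probability $\frac12\pm\frac1{10}(2x+x'+2x'')$, and otherwise to idle. It keeps the reference state with probability $\frac12$, and otherwise sends it to idle.
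\item The letter $b$ sends every triple to \emph{win} and the reference state to \emph{lose}. It sends idle to the start triple or to the reference state, with probability $\frac12$ each.
\end{itemize}
All chance moves can be placed in the distributions $p(s,a)$, so Lemma~\ref{lem:dice} applies to $G_*$.

\begin{lemma}\label{lem:memory}
In $G_*$, some strategy $\tau$ has $\PP^{w,\tau}(F)\le1/2$ for all $w$, and $\val^f=1$.
\end{lemma}

\begin{proof}
Let $\cos\theta=-1/4$ and $y_k=\sin(k\theta)/(2\sin\theta)$. Then $(y_{-1},y_0,y_1)$ is the start triple, $|y_k|\le2/\sqrt{15}<1$, and
\begin{equation}\label{eq:rec}
2y_{k-1}+y_k+2y_{k+1}=0.
\end{equation}
The number $\theta/\pi$ is irrational, because $2\cos\theta=-1/2$ is not an algebraic integer.

\textbf{Infinite memory.} At the $k$th letter of a block of $a$'s, let the minimizer draw an independent sign with mean $y_{k+1}$. After any letter other than $a$, the only triple that can be occupied is the start triple. So, conditionally on being at a triple after a block $a^k$, the mean of that triple is $(y_{k-1},y_k,y_{k+1})$. By~\eqref{eq:rec}, each test keeps exactly half of the probability of the triples. By induction on the word, the triples together always have the same probability as the reference state. Hence \emph{win} and \emph{lose} always have equal probability.

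\textbf{Finite memory.} Fix a finite-memory strategy. Suppose that the play is at the start triple and the memory has law $\beta$. Let $d_k(\beta)$ be the expectation of $2x+x'+2x''$ after $a^k$. It is linear in $\beta$.

For every $\beta$, some $d_k(\beta)$ is nonzero. Otherwise, by~\eqref{eq:rec} and induction, the last entry of the triple after $a^k$ would have mean $y_{k+1}$ for all $k$. While $a$ is played, the triple and the memory form a finite homogeneous Markov chain. Its law therefore converges along the multiples of some integer $m\ge1$. But $y_{mj+1}$ does not converge as $j\to\infty$, since $\theta/\pi$ is irrational.

By compactness of the simplex of laws, there is $\kappa>0$ such that every $\beta$ has some $k$ with $|d_k(\beta)|\ge10\kappa$. After any word that leaves positive probability on the start triple, let $\beta$ be the law of the memory conditioned on that state. The maximizer can then append a word $a^k{+}$ or $a^k{-}$ that leads back to the start triple with conditional probability at least $\frac12+\kappa$. We call this a \emph{trial}. Its choice depends only on the fixed strategy and on the preceding letters.

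A \emph{phase} is the letter $b$ followed by $l\ge1$ trials. Suppose that idle has probability $\iota>0$ before a phase. After the phase, the start triple has probability at least $\frac\iota2(\frac12+\kappa)^l$, and the reference state has probability $\frac\iota2\,2^{-l}$. The next $b$ moves these amounts to \emph{win} and \emph{lose} respectively. At the end of the phase, the probability of idle is positive and at most $\iota(1-2^{-l})$.

After $j$ phases and a last $b$, the play has thus been absorbed with probability at least $1-(1-2^{-l})^j$. The probability of \emph{lose} is at most $(1+2\kappa)^{-l}$ times that of \emph{win}. Taking $l$ large and then $j$ large brings the probability of \emph{win} arbitrarily close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
A probabilistic automaton with rational probabilities is a game $G$ in which the minimizer has no choice. By the two parts of Lemma~\ref{lem:dice}, the value $\val$ of $G'$ is the supremum of the acceptance probabilities of $G$. Whether this supremum equals $1$ is undecidable~\cite{GO10}.

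Now apply Lemma~\ref{lem:dice} to $G_*$, and use Lemma~\ref{lem:memory}. Part~(1) gives $\val\le1/2$ in $G_*'$. Part~(2) gives $\val^f=1$ in $G_*'$, because the payoff of a mixed word is an average of payoffs of words. All these games are leaktight by Lemma~\ref{lem:det}.
\end{proof}

\section*{Conclusion}

For a deterministic maximizer, maxmin reachability in weakly leaktight games has the same complexity as the value $1$ problem for leaktight automata. For a randomizing maximizer, leaktightness does not give decidability, because the players can generate the chance moves themselves. We leave open the search for a natural condition that restores decidability in that setting.

\end{document}
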